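\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
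\title{\sffamily Finite-time acceleration of randomly relaxed circumcentered methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Relaxing a reflector in the circumcentered reflection method gives a circumcenter mapping that is only locally proper. We prove that a uniformly random relaxation improves the worst-case complexity by a power. For any two intersecting closed affine subspaces of a Hilbert space, and from every initial point in one of them, the normalized squared residual falls below $\ep$ within $O(\ep^{-2/3}\log^3(1/\ep))$ steps with high probability. The unrelaxed method can require order $\ep^{-1}$ steps. If the initial error has at least polynomially small mass near the top of the spectrum, then the exponent $2/3$ improves to the optimal value $1/2$. All constants are absolute, and neither finite dimension nor a positive Friedrichs angle is needed. The same bounds hold for the randomly relaxed steepest descent method of Raydan and Svaiter.
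\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \mathcal H\text{ is a real Hilbert space, and $U,V$ are closed affine subspaces with }U\cap V\neq\varnothing.\ }
\]
Given $x_0\in U\smallsetminus V$, we seek the best approximation point $\bar x:=\Pro_{U\cap V}x_0$.

For a finite set $\mathcal S$ of operators, $CC_{\mathcal S}x$ denotes the point in the affine hull of $\{Sx:S\in\mathcal S\}$ that is equidistant from these points, if there is one. The mapping $CC_{\mathcal S}$ is \emph{proper over} $U$ if it is defined on $U$ and maps $U$ into itself. Set
\[
\R_{V,\omega}:=(1-\omega)\Id+\omega\R_V,\qquad \mathcal S_\omega:=\{\Id,\ \R_{V,\omega},\ \R_U\R_{V,\omega}\}.
\]
The value $\omega=1$ gives the circumcentered reflection method (CRM) of Behling, Bello-Cruz and Santos \cite{BCS18,BCS21}. Other values give mappings that are proper over $U$, but in general not over $\mathcal H$. For $\omega=1/2$ one circumcenters a point with its projections onto two mirror-image sets, as in \cite[Example~3.7]{Oy}. Ouyang \cite{Oy} asked how such locally proper methods perform on best approximation problems. We study
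\begin{equation}\label{eq:method}
x_{k+1}:=CC_{\mathcal S_{\omega_k}}x_k,\qquad \omega_0,\omega_1,\dots\text{ independent and uniform on }(0,2).
\end{equation}

Let $A$ be the restriction of $\Pro_{\pa U}(\Id-\Pro_{\pa V})$ to $\pa U\cap(\pa U\cap\pa V)^\perp$. This operator is self-adjoint, nonnegative and injective. Let $L:=\norm A$, and let $\kappa\in[1,+\infty]$ be its condition number. In $\mathbb R^n$, Bello-Cruz \cite{BC26} proved that the sharp rate of the CRM on $U$ is $(\kappa-1)/(\kappa+1)$, and that relaxing the reflectors cannot improve a single step. In particular, the CRM can need order $\kappa$ steps to halve the error.

After a change of variables, \eqref{eq:method} is the randomly relaxed steepest descent method of Raydan and Svaiter \cite{RS}. They proved its convergence and observed that it is much faster than steepest descent. This effect of relaxation was studied further in \cite{DA,CKRS}, and the instability of the slow orbits of the related Polyak step is proved in \cite{HGJUZ}. Arcsine-distributed step sizes are known to give acceleration \cite{PZ,Kal,AP}, but they use bounds or estimates for the spectrum. Method \eqref{eq:method} uses no such information and has no memory. We know of no published finite-time, dimension-free bound for it of smaller order than $\kappa$.

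\emph{The aim of this paper is to prove such a bound.} For $0<\ep\le1/2$, set
\[
K_\ep:=\min\{k:\ \dist_V^2(x_k)\le\ep L\norm{x_0-\bar x}^2\},\qquad \ell:=\log(1/\ep).
\]
We obtain the following results, in which $C$ is an absolute constant.
\begin{enumerate}
\item[\textbf{R1:}] By Theorem~\ref{thm:main}(i), $K_\ep\le C\ep^{-2/3}\ell^3$ with probability at least $1-\ep$, for all $\mathcal H$, $U$, $V$ and $x_0$. Consequently, the mean squared error is halved every $C\kappa^{2/3}\log^3(2\kappa)$ steps (Corollary~\ref{cor:linear}).
\item[\textbf{R2:}] Let $\delta:=\max\{\ep,1/\kappa\}$, and let $p$ be the fraction of $\norm{x_0-\bar x}^2$ carried by the spectral interval $[(1-\sqrt\delta)L,L]$. By Theorem~\ref{thm:main}(ii), $K_\ep\le C\delta^{-1/2}(\ell^6+\log(1/p))$ with probability at least $1-\ep$. Up to logarithms, this is the complexity of the conjugate gradient method.
\item[\textbf{R3:}] Corollary~\ref{cor:RS} gives both bounds for the Raydan--Svaiter method on convex quadratics in Hilbert space.
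\end{enumerate}
Whether the exponent $1/2$ holds without any dependence on $p$ remains open.

Section~\ref{sec:aux} gathers the tools. Section~\ref{sec:cc} establishes local properness and, following Akaike \cite{Ak}, rewrites the method as an evolution of spectral measures. Section~\ref{sec:est} estimates the effect of one or two steps. Section~\ref{sec:long} shows that the measure concentrates at the two ends of the spectrum, which makes very long steps occur. The main results are deduced in Section~\ref{sec:main}.

As for notation, $\Pro_V$, $\R_V:=2\Pro_V-\Id$ and $\dist_V$ are the projector, the reflector and the distance function of $V$, and $\pa V:=V-V$. The letters $c,C$ stand for positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Until Section~\ref{sec:main}, $\ep$ is smaller than an absolute constant.

\section{Auxiliary results}\label{sec:aux}

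\subsection*{Polynomials and martingales}

\begin{fact}[Chebyshev nodes]\label{f:nodes}
Every compact interval $J$ contains $k+1$ points $\la_0,\dots,\la_k$ such that $\sup_J|Q|\le(k+1)\max_i|Q(\la_i)|$ for all polynomials $Q$ of degree at most $k$.
\end{fact}

\begin{fact}[Gauss quadrature]\label{f:gauss}
Let $\pi$ be a probability measure on a bounded subset of $(0,\infty)$ that is not a Dirac mass. There is a unique probability measure with two atoms $0<\theta_1<\theta_2$, of weights $p_1,p_2>0$, that has the same first three moments as $\pi$.
\end{fact}

For a Dirac mass, we let $\theta_1$ be its location.

\begin{fact}\label{f:mart}
\begin{enumerate}
\item Let $(N_k)$ be a martingale with $N_0=0$ whose increments have absolute $r$-th moments at most $b$, where $1<r\le2$. For $a,\gamma>0$ there is $D=D(r,b,a,\gamma)$ such that, with probability at least $1-\gamma$, $|N_k|\le ak+D$ for all $k$.
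\item Suppose that each trial in a sequence succeeds with conditional probability at least $p$ given the past. The probability that at least $r$ trials take place and fewer than $pr/2$ of the first $r$ succeed is at most $e^{-pr/8}$.
\end{enumerate}
\end{fact}

Item (i) follows from the inequality $\E|N_k|^r\le2bk$ of \cite{BE} and Doob's inequality at the times $2^i$. Item (ii) is Chernoff's bound.

\subsection*{The mean logarithmic multiplier}

Let $\omega$ be uniform on $(0,2)$. For $x>0$, set
\[
\psi(x):=\E\log|1-x\omega|=\Big(1-\frac1{2x}\Big)\log|1-2x|-1,\qquad v(x):=\min\{x,x^{1/20}\}.
\]

\begin{lemma}\label{l:psi}
\begin{enumerate}
\item $\psi$ is continuous, $\psi\ge-2$, $\psi(1/2)=\psi(1)=-1$, and $\psi<-1$ on $(1/2,1)$. Moreover, $x\psi'(x)\ge1/2$ for $x\ge3/4$, $-\psi(x)\asymp x$ on $(0,2]$, and $\psi\ge3/2$ on $[10,\infty)$.
\item If $\xi:=\log|1-x\omega|$, then $\E|\xi|+\E[\xi^2e^{|\xi|/40}]\le Cv(x)$.
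\item The variance of $\log|\omega-z|$ is bounded uniformly in $z\in\mathbb C$.
\item $\E|1-x\omega|^{-r}\le C\min\{1,x^{-r}\}$ for $0<r\le9/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from the formula for $\psi$ and from $x\psi'(x)=1+\log|1-2x|/(2x)$. Items (ii) and (iv) follow from the substitution $t=x\omega$. For (iii), use the local integrability of $\log^2$ when $|z|\le4$, and subtract $\log|z|$ otherwise.
\end{proof}

\section{Circumcenter mappings induced by relaxed reflectors}\label{sec:cc}

\subsection*{Local properness}

For $\omega=1$, the next formula appears in \cite[Proposition~4.4]{Oy} and \cite{BC26}.

\begin{proposition}\label{p:cc}
Let $\omega>0$. Then $CC_{\mathcal S_\omega}$ is proper over $U$. If $x\in U\smallsetminus V$ and $e:=x-\Pro_{U\cap V}x$, then
\[
CC_{\mathcal S_\omega}x=x-\omega\frac{\innp{e,Ae}}{\norm{Ae}^2}Ae,\qquad \innp{e,Ae}=\dist_V^2(x).
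\]
In particular, $\Pro_{U\cap V}CC_{\mathcal S_\omega}x=\Pro_{U\cap V}x$.
\end{proposition}

\begin{proof}
Points of $U\cap V$ are fixed. Otherwise set $r:=x-\Pro_Vx$. Then $\Pro_{\pa U}r=Ae$ and $\innp{e,Ae}=\norm r^2>0$. The three points to be circumcentered are $x$, $x-2\omega r$ and $x-2\omega(2Ae-r)$. The point $x-tAe\in U$ lies in their affine hull and is equidistant from the last two. It is equidistant from the first two exactly when $t\norm{Ae}^2=\omega\norm r^2$.
\end{proof}

If $U=V$, $x\notin U$ and $\omega\notin\{1/2,1\}$, then the three points are distinct and collinear. So global properness can fail.

\subsection*{Spectral form of the method}

Set $e_k:=(x_k-\bar x)/\norm{x_0-\bar x}$ and $\tilde A:=A/L$, and define the measure $\nu_k(B):=\innp{1_B(\tilde A)e_k,\tilde Ae_k}$ on $(0,1]$. Let $M_k$ be its total mass. We call $\pi_k:=\nu_k/M_k$ the \emph{state} and denote its mean by $m_k$. By Proposition~\ref{p:cc},
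\begin{equation}\label{eq:rec}
d\nu_{k+1}(\la)=(1-\la\tau_k)^2\,d\nu_k(\la),\qquad \tau_k:=\omega_k/m_k,
\end{equation}
and
\begin{equation}\label{eq:dec}
\norm{e_{k+1}}^2=\norm{e_k}^2-\omega_k(2-\omega_k)M_k/m_k .
\end{equation}
Thus $\nu_k=Q_k^2\nu_0$, where $Q_k(\la):=\prod_{j<k}(1-\la\tau_j)$. Also, $K:=K_\ep$ is the first $k$ with $M_k\le\ep$. Since $\norm{e_k}\le1$, the Cauchy--Schwarz inequality gives, almost surely,
\begin{equation}\label{eq:apriori}
0<M_k\le1\quad\text{and}\quad m_k\ge M_k .
\end{equation}
We call any process satisfying \eqref{eq:rec} and \eqref{eq:apriori} an \emph{orbit}, and write $\F_k:=\sigma(\omega_0,\dots,\omega_{k-1})$. An orbit remains an orbit if we restart it at a stopping time. It also remains one if we \emph{rescale it by} $\Lambda\in(0,1]$, that is, replace $\la$ by $\la/\Lambda$.

The next lemma reduces our task to producing many small values of $m_k$.

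\begin{lemma}\label{l:count}
Let $C_3$ be a constant and let $\ep\le\delta\le1$. With probability at least $1-\ep^2$, the number of $k<K$ with $m_k\le C_3\delta$ is at most $C(\delta/\ep+\ell)$. If $\delta=\max\{\ep,1/\kappa\}$, then this bound can be replaced by $C\ell$.
\end{lemma}

\begin{proof}
At each such time, $\omega_k\in[1/2,3/2]$ with conditional probability $1/2$. In that case \eqref{eq:dec} lowers $\norm{e_k}^2$ by at least $(c/\delta)\max\{\ep,\norm{e_k}^2/\kappa\}$. Since $\ep<\norm{e_k}^2\le1$ for $k<K$, Fact~\ref{f:mart}(ii) gives both claims.
\end{proof}

\section{Estimates for one and two steps}\label{sec:est}

We use absolute constants $\rho\in(1/2,0.51]$, $t_*$, $\eta_1$, $\eta$ and $\sigma$, fixed in this order. Here $\rho$ is close to $1/2$, and each later constant is small in terms of the earlier ones. The constants in the inequalities of this section do not depend on $\eta$ or $\sigma$. Set
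\[
I_0:=[0,\rho],\qquad I_1:=[1-\sigma,1+\sigma].
\]
For a state $\pi$ with mean $m$ and second moment $m^{(2)}$, write
\[
T:=\pi(I_1),\qquad X:=T^{-2/5},\qquad \tau:=\omega/m,\qquad g:=\int(1-\la\tau)^2d\pi=1-2\omega+\tau^2m^{(2)}.
\]
Note that $g\ge(1-\omega)^2$. A prime on $m$, $T$ or $X$ refers to the next state, and a subscript $k$ refers to $\pi_k$.

\begin{definition}
A state is \emph{regular} if $m\ge\ep$, $T>0$ and $\int_{(I_0\cup I_1)^c}(1+\la)^3d\pi\le\ep^{10}$. A regular state is
\begin{enumerate}
\item \emph{clean} if $\pi([\eta,\rho])\le\eta^2$;
\item \emph{balanced} if $t_*\le T\le1-t_*$;
\item \emph{$\delta$-sharp} if $\int_{I_1}(\la-b)^2d\pi\le10\delta$ for some $b\in I_1$.
\end{enumerate}
\end{definition}

\subsection*{The top of the spectrum}

\begin{lemma}\label{l:dom}
There is $q>0$ with the following property. If $m\le1+2\sigma$, $\la'\in[1-\sigma,1]$ and $\rho\le\la<\la'$, then
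\[
\E\,\big|(1-\la\tau)/(1-\la'\tau)\big|^q\le e^{-c(\la'-\la)} .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the logarithm of the absolute value of the quotient, and let $h:=\la'-\la$. Then $\E Y=\psi(\la/m)-\psi(\la'/m)$. If $\la/m\ge3/4$, then $\E Y\le-h/2$ by Lemma~\ref{l:psi}(i). Otherwise $\la/m$ lies in a fixed compact subset of $(1/2,1)$, so $\psi(\la/m)\le-1-c$, while $\psi(\la'/m)\ge\psi(1-3\sigma)\ge-1-c/2$. In both cases $\E Y\le-ch$.

Next, $Y=\log|s-\la|-\log|s-\la'|$, where $s:=1/\tau$ has a bounded density on $[1/4,\infty)$. The region $|s-\la|\le2h$ contributes at most $Ch$ to $\E[Y^2e^{|Y|/2}]$. So does its complement, on which $|Y|\le Ch/|s-\la|$. Hence $\E e^{qY}\le1-cqh+Cq^2h$, and we take $q$ small.
\end{proof}

\begin{lemma}\label{l:T}
\begin{enumerate}
\item If $T>0$ and $0<a\le9/20$, then $\E (T')^{-a}\le(Cm^{(2)}/T)^a$.
\item In a clean state, $\E(T')^{-a}\le\frac12T^{-a}+C_0$ for $a\in\{2/5,9/20\}$, where $C_0$ is a constant.
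\item There is $\alpha\in(0,2/5]$ such that $\E(T')^{-\alpha}\le(1-c)T^{-\alpha}+C$ in every regular state.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\pi$ be $\pi$ conditioned on $I_1$.

(i): By Jensen's inequality it suffices to treat $a=9/20$, and
\[
(T')^{-a}\le T^{-a}\int g^a|1-\la\tau|^{-2a}d\bar\pi .
\]
Now use $g\le1+\tau^2m^{(2)}$, $\la\tau\le1+|1-\la\tau|$, Lemma~\ref{l:psi}(iv) and $m^2\le m^{(2)}$.

(ii): Apply (i) with $m^{(2)}\le2T+3\eta^2$.

(iii): By (i), we may assume that $T\le t$ for a small constant $t$. Then $m\le\rho+3t$ and $m^{(2)}\le\rho m+3t$. Item (i) also settles the case $m\le m_*$, for a small constant $m_*$.

For $m>m_*$, set $Y:=\log g-2\int\log|1-\la\tau|\,d\bar\pi$, so that $T'\ge Te^{-Y}$. By Jensen's inequality,
\[
\E Y\le\log\Big(\frac{4(\rho m+3t)}{3m^2}-1\Big)-2\min_{\la\in I_1}\psi(\la/m).
\]
For $\rho=1/2$ and $t=\sigma=0$, put $u:=2/m\ge4$. The right-hand side is then at most $\log(u/3-1)-\frac32\log(u-1)+2$. This is largest at $u=7$, where it is less than $-0.39$. By continuity, $\E Y\le-1/4$ for our constants. Since $\E e^{|Y|/8}\le C$, we obtain $\E e^{\alpha Y}\le1-c$ for small $\alpha$.
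\end{proof}

From now on, $C_1:=2C_0+2$. The next lemma fixes $t_*$.

\begin{lemma}\label{l:mass}
In a regular state, $\E\log g\le-1+X/(2C_1)+C\,1_{\{\pi\text{ is balanced}\}}$.
\end{lemma}

\begin{proof}
If $T>1-t_*$, then $g\le(1-\omega)^2+C(t_*+\sigma)$, and $\E\log(1-\omega)^2=-2$. In general $g\le C/T^2$, and $1+\log(C/T^2)\le X/(2C_1)$ when $T<t_*$.
\end{proof}

\subsection*{The interior of the spectrum}

The conditional mean $\psi(\la/m)$ of $\log|1-\la\tau|$ can be large and positive. It acquires a useful sign when we condition one step earlier. With $\theta_1$ as in Fact~\ref{f:gauss}, set
\[
\Phi(\la):=\E\,\psi(\la/m'),\qquad \Gamma(\la):=\E\,v(\la/m'),\qquad d(\la):=\min\{\la,\theta_1\}\,\E[1/m'].
\]
Since $m'=g^{-1}\int\la(1-\la\tau)^2d\pi$ involves only three moments of $\pi$, we have $m'\ge\theta_1$. Hence $d\le\min\{1,\Gamma\}$. Also, $|\Phi|\le C\Gamma$ by Lemma~\ref{l:psi}(ii). In a regular state, $m'\ge T'/2$ and Lemma~\ref{l:T}(i) give
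\begin{equation}\label{eq:crude}
\Gamma(\la)\le C(\la/T)^{1/20}.
\end{equation}
The next two lemmas are computations, which we carry out in the Appendix.

\begin{lemma}\label{l:ritz}
Let $\pi$ be regular.
\begin{enumerate}
\item For $\ep\le\la\le1$, we have $\Gamma(\la)\le C(d(\la)+\sqrt\la\,X)$ and
\[
-C\big(d(\la)+\la X\big)\le\Phi(\la)\le-c\big(d(\la)+\la\big)+C\la^{1.1}X .
\]
\item There is $c_*>0$ such that $\PP(m'\le2t)\ge c\sqrt t$ whenever $\pi$ is balanced and $\theta_1\le t\le c_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:two}
There is $c_1>0$ such that $\Phi\le-2c_1$ on $[\eta_1,\rho]$ for every probability measure on $\{0,1\}$ with $T>0$.
\end{lemma}

\begin{corollary}\label{c:drift}
In a clean state,
\[
\Phi(\la)\le\begin{cases}-c\,d(\la)+c\la\,\big(X/(2C_1)-1\big),&\ep\le\la\le\eta_1;\\ c_1\big(X/(2C_1)-1\big),&\eta_1\le\la\le\rho.\end{cases}
\]
\end{corollary}

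\begin{proof}
The first bound is Lemma~\ref{l:ritz}(i) with $\eta_1$ small. By \eqref{eq:crude}, the second holds whenever $T$ is below a constant $t_1$ that does not depend on $\eta$ or $\sigma$.

Let $T\ge t_1$. The first three moments of $\pi$ are $T+O(\eta+\sigma+\ep)$. Along any sequence of such states with $\eta,\sigma,\ep\to0$ and $T$ convergent, $m'$ therefore converges, for almost every $\omega$, to its value for a measure on $\{0,1\}$. The variables $\psi(\la/m')$ are uniformly integrable by Lemma~\ref{l:T}(i). So Lemma~\ref{l:two} yields $\Phi\le-c_1$ on $[\eta_1,\rho]$ once $\eta$, $\sigma$ and $\ep$ are small.
\end{proof}

\begin{lemma}\label{l:conc}
Let $\la,x>0$ and $0<q\le1/40$. With probability at least $1-2e^{-x}$, for all $k\ge1$,
\[
\log|Q_k(\la)|\le\log|1-\la\tau_0|+\sum_{j\le k-2}\big(\Phi_j(\la)+Cq\Gamma_j(\la)\big)+2x/q .
\]
\end{lemma}

\begin{proof}
The variable $\xi_{j+1}:=\log|1-\la\tau_{j+1}|$ is $\F_{j+2}$-measurable. By Lemma~\ref{l:psi}(ii), $\E[e^{q\xi_{j+1}}\mid\F_j]\le\exp(q\Phi_j+Cq^2\Gamma_j)$. The even and the odd indices $j$ thus give two nonnegative supermartingales. Apply the maximal inequality to each.
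\end{proof}

\section{Occurrence of long steps}\label{sec:long}

In this section, $\ep\le\delta\le\delta_0:=\sigma^2/4$ and $w:=\sqrt\delta$.

\subsection*{Formation of a narrow top cluster}

\begin{lemma}\label{l:top}
Consider an orbit with $\pi_0([1-w,1])\ge p>0$, and set $H:=\ell+\log(1/p)$. Let $\varsigma\le K$ be a stopping time such that $\int_{\la>1+\sigma}(1+\la)^3d\pi_k\le\ep^{11}$ for all $k<\varsigma$. Then, for each fixed $k$, each of the following statements fails with probability at most $\ep^5$.
\begin{enumerate}
\item If $CH\le k<\varsigma$, then $\pi_k$ is regular and $T_k\ge e^{-\ell^2}$.
\item If $CH/w\le k<\varsigma$, then $\pi_k([\rho,1-2w])\le\ep^{12}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\pi$ be $\pi_0$ conditioned on $[1-w,1]$. Let $h\in\{w,\sigma/2\}$ and $J:=[\rho,1-2h]$. Then
\[
\pi_k(J)\le p^{-1}\sup_JQ_k^2\Big/\int Q_k^2\,d\bar\pi .
\]
We have $m_j\le1+2\sigma$ for $j<\varsigma$. Hence Fact~\ref{f:nodes}, Jensen's inequality and Lemma~\ref{l:dom} give
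\[
\E\big[\pi_k(J)^{q/2};\,k<\varsigma\big]\le p^{-q/2}(k+1)^2e^{-chk}.
\]
Apply Markov's inequality and sum over $k$. Outside an event of probability $\ep^6$, we get $\pi_k(J)\le\ep^{12}$ whenever $CH/h\le k<\varsigma$. This proves (ii). It also proves regularity at all times from some $k_1\le CH$ until $\varsigma$.

By Lemma~\ref{l:T}(i), $\E[T_{k_1}^{-\alpha};k_1<\varsigma]\le e^{CH}$. After $CH$ further steps, Lemma~\ref{l:T}(iii) bounds by $C$ the expectation of $T_k^{-\alpha}$ on the event that $k<\varsigma$ and all states since $k_1$ are regular. Markov's inequality completes the proof of (i).
\end{proof}

\subsection*{From a narrow top cluster to long steps}

The following proposition is the core of the paper. Once the interior of the spectrum is nearly empty, a single step can almost annihilate a narrow top cluster. The mean is then tiny, and the next step is long.

\begin{proposition}\label{p:core}
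There are constants $c_0>0$ and $C_3\ge1/\delta_0$ with the following property. Let $\ell^5/w\le n\le1/\ep$, and consider an orbit with $\pi_0$ regular and $T_0\ge e^{-\ell^2}$. Let $\varsigma$ be the first $k$ such that $M_k\le\ep$ or $\pi_k$ is not regular. With probability at least $c_0$, one of the following holds:
\begin{enumerate}
\item[(a)] $\varsigma\le n$;
\item[(b)] $\pi_k$ fails to be $\delta$-sharp for at least $c_0n$ values $k\le n$;
\item[(c)] $m_k\le C_3\delta$ for at least $c_0nw$ values $k\le n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use three more constants, chosen in this order: $\beta\le\eta/10$ in Step~3, $t_0\le0.02$ in Step~1, and $D$ in Step~3. Write $I_\beta:=[0,\beta]$ and $I_{\rm mid}:=[\eta,\rho]$.

\textbf{Step 1: reaching a state with mass at both ends.}
By Lemma~\ref{l:T}(iii), there is $k_1\le C\ell^2$ with $\E[T_{k_1}^{-\alpha};k_1<\varsigma]\le C$. Let $k_2$ be the first $k\ge k_1$ such that
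\[
k\ge\varsigma,\qquad\text{or else}\qquad T_k\ge t_0\ \text{ and }\ \pi_k(I_\beta)\ge1/6 .
\]
Set $F_k:=\int_{\la>\beta}\la^{-1}d\nu_k$, so that $T_kM_k/2\le F_k\le M_k/\beta$. By \eqref{eq:rec},
\[
F_{k+1}\le F_k-\frac{M_k}{m_k}\Big(2\omega_k\big(1-\pi_k(I_\beta)\big)-\omega_k^2\Big).
\]
Let $k_1\le k<k_2$. We always have $F_{k+1}\le17F_k/T_k^2$. If $T_k\ge t_0$, then $\pi_k(I_\beta)<1/6$, so $\E[F_{k+1}\mid\F_k]\le(1-\beta/6)F_k$; in this case also $F_k\ge t_0\ep/2$.

The conditional drift of $\log(F_k+\ep^3)$ is therefore at most $-\beta/7+\gamma T_k^{-\alpha}$, where $\gamma\to0$ as $t_0\to0$. By Lemma~\ref{l:T}(iii), if $t_0$ is small, then $\log(F_k+\ep^3)+C\gamma T_k^{-\alpha}$ has drift at most $-\beta/8$. This process is at least $-3\ell$. Hence $\E(k_2-k_1)\le C\ell$, and $k_2\le C\ell^2$ with probability at least $1/2$.

\textbf{Step 2: emptying the middle.}
From time $k_2$ on, consider the event that, for $r$ steps or until $\varsigma$,
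\[
\tau_k\in[3,3.5]\ \text{ when }T_k<t_0,\qquad \tau_k\in[1.9,1.95]\ \text{ when }T_k\ge t_0 .
\]
These values lie in $(0,2/m_k)$, since $m_k<4/7$ in the first case and $m_k\le1+2\sigma$ in the second. Such a step does not increase $\nu_k(I_0)$. It multiplies $\nu_k(I_1)$ by at least $3$ in the first case and by at least $1/2$ in the second. Thus $T_k\ge t_0/4$ throughout, and each prescribed step has conditional probability at least $ct_0$.

Each step multiplies $\nu_k(I_{\rm mid})/\nu_k(I_\beta)$ by at most $(1-\eta)^2/(1-3.5\beta)^2<1$. So we can choose a constant $r$ such that, with probability at least $c$, by time $C\ell^2$ either $\varsigma$ has occurred or we have reached a regular state with
\begin{equation}\label{eq:start}
T\ge t_0/4,\qquad \nu(I_{\rm mid})\le e^{-D}\nu(I_\beta).
\end{equation}
We restart the orbit at this state. It now suffices to show that (a), (b) or (c) holds within $n':=\lfloor n/2\rfloor$ steps with probability at least $1/2$. Let $\varsigma'$ be the minimum of $\varsigma$, $n'$ and the first time at which the state is not clean.

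\textbf{Step 3: the middle stays empty.}
The constants $D_1,D_2,D_3$ below may depend on $t_0$, but not on $D$.

By Lemma~\ref{l:T}(ii), $\sum_{j<k}X_j\le2X_0+2C_0k+2N_k$ for $k\le\varsigma'$, where $(N_k)$ is a martingale whose increments have bounded moments of order $9/8$. By Fact~\ref{f:mart}(i), with probability at least $0.99$,
\begin{equation}\label{eq:sumX}
\sum_{j<k}X_j\le C_1k+D_1\qquad(k\le\varsigma').
\end{equation}
On this event, Corollary~\ref{c:drift} gives $\sum_{j<k}\Phi_j(\la)\le-c_2k+CD_1$ for all $\la\in I_{\rm mid}$, with $c_2>0$ independent of $\beta$, $t_0$ and $D$. Moreover, $\Gamma_j\le CX_j$ by \eqref{eq:crude}. For each $k$, apply Lemma~\ref{l:conc} at the $k+1$ nodes of Fact~\ref{f:nodes}, with $q$ a small constant and $x:=qc_2k/8+C$. The failure probabilities sum to at most $0.01$, and we obtain
\[
\sup_{I_{\rm mid}}\log|Q_k|\le-c_2k/2+D_2\qquad(k\le\varsigma').
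\]

Let $\bar\pi$ be $\pi_0$ conditioned on $I_\beta$. The increments of $\int\log|Q_k|\,d\bar\pi$ have bounded conditional variances by Lemma~\ref{l:psi}(iii). Their conditional means are at least $-C\min\{1,\beta/m_j\}\ge-C\beta^{2/5}X_j$. If $\beta$ is small, then \eqref{eq:sumX} and Fact~\ref{f:mart}(i) give
\[
\int\log|Q_k|\,d\bar\pi\ge-c_2k/4-D_3\qquad(k\le\varsigma')
\]
outside a further event of probability $0.01$. Choose $D$ large. By \eqref{eq:start} and Jensen's inequality,
\begin{equation}\label{eq:mid}
\pi_k(I_{\rm mid})\le\nu_k(I_{\rm mid})/\nu_k(I_\beta)\le\eta^2e^{-c_2k/2}\qquad(k\le\varsigma').
\end{equation}
In particular, $\varsigma'=\min\{\varsigma,n'\}$ on these events.

\textbf{Step 4: balanced states are frequent.}
The increments $\log g_k$ of $\log M_k$ have bounded conditional variances, by Lemma~\ref{l:psi}(iii) applied to the two roots of $g_k$ as a polynomial in $\omega_k$. Suppose that $\varsigma>n'$ and that the events of Step~3 occur. By Lemma~\ref{l:mass}, \eqref{eq:sumX} and Fact~\ref{f:mart}(i), outside an event of probability $0.01$,
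\[
-\ell\le\log(M_{n'}/M_0)\le-n'/4+C+C\,\#\{k<n':\pi_k\text{ is balanced}\}.
\]
So there are at least $cn$ balanced times.

\textbf{Step 5: small spectral values are rarely present.}
Consider the bands $J=[\la,2\la]$, where $\la=2^i\delta\le\eta$ and $i\ge0$. We say that $J$ is \emph{visible} at time $k$ if $\nu_k(J)\ge\ep^3$. Let $C_2$ be the constant in \eqref{eq:theta} below, which does not depend on $\eta$. Let $N_J$ be the number of $k<\varsigma'$ at which $J$ is visible, $\pi_k$ is balanced and $\theta_1\le C_2\la$. We claim that $\sum_JN_J=o(n)$ as $\ep\to0$, apart from an event of small probability.

Set $G_j:=d_j(\la)+\la X_j$ and $B:=C'\ell(n\sqrt\la)^{1/2}$, where $C'$ is a large constant. Let $\varsigma_J$ be the first $k$ with $\sum_{j\le k}G_j>B$. We treat the times after and before $\varsigma_J$ separately.

\emph{After $\varsigma_J$.} Apply Lemma~\ref{l:conc} at the $n+1$ nodes of every band, with $x:=3\ell$ and $q:=c(n\sqrt\la)^{-1/2}$. On $J$, the function $d_j$ lies between $d_j(\la)$ and $2d_j(\la)$. Use Corollary~\ref{c:drift}, the bound on $\Gamma$ in Lemma~\ref{l:ritz}(i), and \eqref{eq:sumX}. Outside a further event of probability $0.01$, for all bands and all $k\le\varsigma'$,
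\[
\sup_J\log|Q_k|\le-c\sum_{j\le k-2}G_j+Cqn\sqrt\la+C\ell/q\le-c\sum_{j\le k-2}G_j+C\ell(n\sqrt\la)^{1/2}.
\]
Hence $J$ is not visible when $\varsigma_J+2\le k\le\varsigma'$.

\emph{Before $\varsigma_J$.} We cover the visible times before $\min\{\varsigma_J,\varsigma'\}$ by disjoint intervals $[s,t)$. Such an interval starts at a visible time $s$. Let $\bar\pi$ be $\pi_s$ conditioned on $J$, and set
\[
R_j:=\E\Big[\sum_{i=s}^{j}\int\log|1-u\tau_i|\,d\bar\pi(u)\ \Big|\ \F_j\Big]\qquad(j\ge s).
\]
The interval ends at the first $t>s$ with $R_t<-\ell$, or at $\min\{\varsigma_J,\varsigma'\}$ if that comes first. The next interval starts at the first visible time that is at least $t$.

We have $R_s\ge-2$. Since $\nu_s(J)\ge\ep^3$ and $M_{j+1}\le1$, Jensen's inequality gives $R_j\le3\ell/2$ for all $j\ge s$. The increments are
\[
\Delta_j:=R_{j+1}-R_j=\int\big(\log|1-u\tau_j|-\psi(u/m_j)+\psi(u/m_{j+1})\big)\,d\bar\pi(u).
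\]
By Lemma~\ref{l:ritz}(i), $\E[\Delta_j\mid\F_j]=\int\Phi_j\,d\bar\pi\ge-CG_j$. Set $W_j:=e^{R_j/\ell}$, which lies in $[e^{-1},e^{3/2}]$ for $s\le j<t$. The inequality $e^x\ge1+x+x_+^2/2$ gives
\[
\E[W_{j+1}-W_j\mid\F_j]\ge-CG_j/\ell+c\,\PP(\Delta_j\ge1\mid\F_j)/\ell^2 .
\]
The total change $W_t-W_s$ is negative on every interval except possibly the last, where it is at most $e^{3/2}$. Summing over all $j$ in all intervals, and using $d_j(\la)\le G_j$, we find
\begin{equation}\label{eq:local}
\E\sum_j\big(\PP(\Delta_j\ge1\mid\F_j)+d_j(\la)\big)\le C\ell(\ell+B).
\end{equation}

Each time $j<\varsigma_J$ counted by $N_J$ contributes at least $c\sqrt\la$ to this sum. To see this, note that $m_j\ge t_*/2$ and that $\eta$ is small. So the first two terms in the integrand of $\Delta_j$ are each at most $1/4$ in absolute value.
\begin{itemize}
\item If $\theta_1\le\la/20$, then $m_{j+1}\le\la/10$ with conditional probability at least $c\sqrt\la$, by Lemma~\ref{l:ritz}(ii). In that event $\Delta_j\ge1$, by Lemma~\ref{l:psi}(i).
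\item If $\la/20<\theta_1\le C_2\la$, then Lemma~\ref{l:ritz}(ii) with $t=\theta_1$ gives $d_j(\la)\ge c\sqrt\la$.
\end{itemize}
By \eqref{eq:local}, the expected number of these times is at most $C\ell^2n^{1/2}\la^{-1/4}$. We sum over the bands and apply Markov's inequality. Outside a further event of probability $0.01$,
\[
\sum_JN_J\le C\ell+C\ell^2n^{1/2}\delta^{-1/4}\le Cn\ell^{-1/2}.
\]

\textbf{Step 6: conclusion.}
Suppose that all the good events above occur, and that neither (a) nor (b) holds. Let $k\in[C\ell,n')$ be a time at which $\pi_k$ is balanced and $\delta$-sharp, with center $b$. Let $\la$ be the left endpoint of the highest visible band, or $0$ if no band is visible. By \eqref{eq:mid}, the invisible bands and $I_{\rm mid}$ have total $\pi_k$-mass at most $\ep$. Fact~\ref{f:gauss} therefore gives
\begin{equation}\label{eq:theta}
\theta_1\le\frac{\int u(1-u/b)^2\,d\pi_k(u)}{\int(1-u/b)^2\,d\pi_k(u)}\le C_2\max\{\la,\delta\},
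\end{equation}
because the denominator is at least $t_*/10$. Consequently, either $k$ is counted by some $N_J$, or $\theta_1\le C_2\delta$.

If $c_0$ is small, then Steps~4 and~5 leave at least $cn$ balanced times with $\theta_1\le C_2\delta$. At every such time, $m_{k+1}\le2C_2\delta$ with conditional probability at least $cw$, by Lemma~\ref{l:ritz}(ii). Since $nw\ge\ell^5$, Fact~\ref{f:mart}(ii) gives (c) outside an event of probability $0.01$. The exceptional events of Steps~3--6 have total probability less than $1/2$.
\end{proof}

\section{Finite-time acceleration}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\mathcal H$, $U$, $V$, all $x_0\in U\smallsetminus V$ and all $\ep\in(0,1/2]$. Let $(x_k)$ be generated by \eqref{eq:method}.
\begin{enumerate}
\item With probability at least $1-\ep$,
\[
K_\ep\le C\ep^{-2/3}\log^3(1/\ep).
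\]
\item Set $\delta:=\max\{\ep,1/\kappa\}$ and $p:=\norm{1_{[(1-\sqrt\delta)L,L]}(A)e_0}^2$. If $p>0$, then with probability at least $1-\ep$,
\[
K_\ep\le C\min\{\ep^{-1/2},\sqrt\kappa\}\,\big(\log^6(1/\ep)+\log(1/p)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $K_\ep$ is nonincreasing in $\ep$, it suffices to treat small $\ep$.

(i): The difficulty is that high spectral values with tiny initial mass may emerge at any time. We therefore track the highest value that has emerged so far.

Set $\delta:=\ep^{2/3}$, $w:=\sqrt\delta$, $n:=\lceil\ell^2/\delta\rceil$ and $N:=2n\lceil C_4\ell\rceil\le1/\ep$, where $C_4$ is a large constant. Partition $(0,1]$ into the cells $((1-w)^{i+1},(1-w)^i]$. For $k<K$, let $\Lambda_k$ be the largest right endpoint of a cell that has $\pi_j$-mass at least $\ep^{20}$ for some $j\le k$. The sequence $(\Lambda_k)$ is nondecreasing. Since $m_k>\ep$ and fewer than $1/\ep$ cells meet $[\ep/2,1]$,
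\[
\Lambda_k\ge\ep/2\qquad\text{and}\qquad\pi_k((\Lambda_k,1])\le\ep^{19}.
\]

At each time $j\le N$ at which $\Lambda_j$ takes a new value, including $j=0$, restart the orbit and rescale it by $\Lambda_j$. Lemma~\ref{l:top} applies with $p=\ep^{20}$, until $K$ occurs or $\Lambda_k$ exceeds $(1+\sigma)\Lambda_j$. By a union bound, outside an event of probability $C\ep^3$, the following statements hold whenever $s\le k\le N$ and $k<K$.
\begin{enumerate}
\item[($\alpha$)] If $k\ge s+C\ell$ and $\Lambda_k\le(1+\sigma)\Lambda_s$, then $\pi_k$, rescaled by $\Lambda_s$, is regular and has $T\ge e^{-\ell^2}$.
\item[($\beta$)] If $k\ge s+C\ell/w$ and $\Lambda_k=\Lambda_s$, then $\pi_k([\rho\Lambda_k,(1-2w)\Lambda_k])\le\ep^{12}$.
\end{enumerate}

Divide $[0,N]$ into windows $[s,s+2n]$. Apply Proposition~\ref{p:core} to the second half of each window, rescaled by $\Lambda_s$. Call the window \emph{successful} if $K\le s+n$, if the hypothesis of the proposition fails, or if one of (a)--(c) holds. Each window is successful with conditional probability at least $c_0$.

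Call a window \emph{quiet} if $\Lambda_{s+2n}\le(1+\sigma)\Lambda_s$. When $K>N$, at most $C\ell$ windows are not quiet. Hence, for $C_4$ large and outside an event of probability $\ep^2$, either $K\le N$ or some quiet window is successful.

Suppose that $K>N$, and consider such a window. By ($\alpha$), the hypothesis of Proposition~\ref{p:core} holds and (a) fails. The value $\Lambda_k$ changes at most $C/w$ times in the window. By ($\beta$), the rescaled state is $\delta$-sharp with $b=\Lambda_k/\Lambda_s$, unless a change occurred during the last $C\ell/w$ steps. So at most $C\ell/\delta<c_0n$ states fail to be $\delta$-sharp, and (b) fails too.

Therefore (c) holds: there are at least $c_0\ell^2\ep^{-1/3}$ times $k<K$ with $m_k\le C_3\delta\Lambda_s\le C_3\delta$. Since $\delta/\ep=\ep^{-1/3}$, Lemma~\ref{l:count} shows that this has probability at most $\ep^2$. Altogether, $\PP(K>N)\le\ep$.

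(ii): If $\delta>\delta_0$, then $m_k\le1\le C_3\delta$ for all $k$, and Lemma~\ref{l:count} suffices. Otherwise set $w:=\sqrt\delta$ and $n:=\lceil\ell^5/w\rceil$. We have $\pi_0([1-w,1])\ge p/2$, and there is no mass above $1$. So Lemma~\ref{l:top} applies with $\varsigma=K$.

Starting at time $C(\ell+\log(1/p))/w$, take $\lceil C_4\ell\rceil$ consecutive windows of length $n$. Outside an event of probability $\ep^2$, all states in these windows before time $K$ are regular and $\delta$-sharp, and have $T\ge e^{-\ell^2}$. Apply Proposition~\ref{p:core} and Fact~\ref{f:mart}(ii). Outside a further event of probability $\ep^2$, either $K$ occurs by the end of the last window, or (c) holds in some window before time $K$. The latter gives $c_0\ell^5$ times $k<K$ with $m_k\le C_3\delta$, which has probability at most $\ep^2$ by Lemma~\ref{l:count}.
\end{proof}

\begin{corollary}\label{cor:linear}
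If $\kappa<\infty$, then for every $x_0\in U$ and every $k$,
\[
\E\norm{x_k-\bar x}^2\le2\exp\Big(-\frac{ck}{\kappa^{2/3}\log^3(2\kappa)}\Big)\norm{x_0-\bar x}^2 .
\]
\end{corollary}

\begin{proof}
Take $\ep:=1/(4\kappa)$ in Theorem~\ref{thm:main}(i). Then $\norm{e_K}^2\le\kappa M_K\le1/4$, and $\norm{e_k}$ is nonincreasing. So the mean squared error is halved within $C\kappa^{2/3}\log^3(2\kappa)$ steps. Iterate, using the Markov property.
\end{proof}

\begin{corollary}\label{cor:RS}
Let $f(z):=\frac12\innp{z-z_*,A(z-z_*)}$, where $A$ is a bounded, self-adjoint, nonnegative operator on a Hilbert space. Let $z_{k+1}:=z_k-\omega_kt_k\nabla f(z_k)$, where $t_k$ is the exact line search step. Then both bounds of Theorem~\ref{thm:main} hold for the first $k$ with
\[
\norm{\nabla f(z_k)}^2\le2\ep\norm Af(z_0),
\]
where $e_0$ is the unit vector along $A^{1/2}(z_0-z_*)$. Corollary~\ref{cor:linear} holds with $f(z_k)$ in place of the squared error.
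\end{corollary}

\begin{proof}
The vectors $A^{1/2}(z_k-z_*)$ satisfy the error recursion of Proposition~\ref{p:cc}, and the proofs above use nothing else.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Suppose that $A$ acts on a space of dimension $r$ and that $e_0$ is uniform on its unit sphere. Then $p\ge\ep^3/r$ with probability at least $1-2\ep$. The bound in Theorem~\ref{thm:main}(ii) is then at most $C\sqrt\kappa\,(\log^6(1/\ep)+\log r)$.
\item Neither bound holds for the CRM. For $\kappa=1/(4\ep)$, the extremal ray in \cite[Theorem~1.1]{BC26} has $p\asymp\ep$ and $K_\ep\ge c/\ep$.
\item The exponent $1/2$ is optimal among all methods whose error after $k$ steps has the form $Q(A)e_0$, with $\deg Q\le k$ and $Q(0)=1$; see \cite{Nem}. This remains true when $p\ge1/2$, since half of the initial mass can be moved to a top eigenvector.
\item The exponent $2/3$ comes only from the count $C\ell/\delta$ of states that are not sharp. We do not know whether it can be improved. We have not tried to optimize the constants or the powers of the logarithm.
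\end{enumerate}
\end{remark}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{l:ritz}}

We first describe $m'$ when $\theta_1\le1/4$ and $T\ge\ep^3$. By Fact~\ref{f:gauss}, $\theta_2$ is the mean of the probability measure proportional to $(\la-\theta_1)^2\pi$, and $p_2\theta_2(\theta_2-\theta_1)^2=\int\la(\la-\theta_1)^2d\pi$. Regularity then gives
\begin{equation}\tag{A.1}\label{eq:A1}
\theta_2\le2,\qquad p_2\theta_2^3\ge cT .
\end{equation}
Set $\theta:=\theta_1/\theta_2$, $y:=\sqrt{p_2/p_1}$ and $\tilde m:=m/\theta_2=(\theta+y^2)/(1+y^2)$. Computing with the two-atom measure, we obtain
\begin{equation}\tag{A.2}\label{eq:A2}
\frac{m'}{\theta_2}=\frac{\theta+z^2}{1+z^2},\qquad z:=y\,\frac{\tilde m-\omega}{\tilde m-\theta\omega}.
\end{equation}

(ii): In a balanced state, the variance $p_1p_2(\theta_2-\theta_1)^2$ is at least $c$. Together with \eqref{eq:A1}, this gives $y\asymp\theta_2\asymp\tilde m\asymp1$. If $c_*$ is small and $|\omega-\tilde m|\le c\sqrt t$, then $z^2\le t/2$ and $m'\le\theta_1+\theta_2z^2\le2t$.

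(i): We distinguish four cases. Let $B$ be a large constant.

\textbf{Case 1:} $\la\le2\theta_1$. Then $\la/m'\le2$, so $-\Phi\asymp\la\E[1/m']\asymp d$ and $\Gamma\le Cd$. By regularity, $m'\le1+\sigma+(1+\tau)^2\ep^{10}/(1-\omega)^2$. This is at most $2$ with probability at least $1/2$. Hence $d\ge c\la$, and the claims follow.

\textbf{Case 2:} $T\le B\la^3$. Then \eqref{eq:crude} gives
\begin{equation}\tag{A.3}\label{eq:A3}
\Gamma+\la\le C\la^{1.1}X .
\end{equation}
Since $|\Phi|+d\le C\Gamma$, the bound \eqref{eq:A3} implies all the claims.

In the remaining cases, $\theta_1<\la/2$ and $T>B\la^3$. Put $u:=\la/\theta_2$. Then $\theta<u/2$, and by \eqref{eq:A1},
\begin{equation}\tag{A.4}\label{eq:A4}
\la/2\le u\le C\la T^{-1/3}\le CB^{-1/3},\qquad u^{1.1}y^{-0.8}\le C\la^{1.1}X .
\end{equation}
Since $|\tilde m-\theta\omega|\le\tilde m$, we have $\PP(|z|\le t)\le t\tilde m/y$. Moreover, $\la/m'\le u+u/z^2$. Hence $\Gamma\le u+C\min\{s,s^{1/10}\}$, where $s:=\sqrt u\,\tilde m/y$. As $\tilde m/y\le\min\{y,1\}+u/y$, it follows that
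\begin{equation}\tag{A.5}\label{eq:A5}
\Gamma\le C\big(u+\min\{y,1\}\sqrt u+u^{1.2}y^{-0.8}\big).
\end{equation}
With \eqref{eq:A4}, this proves $\Gamma\le C\sqrt\la\,X$. It remains to estimate $\Phi$.

\textbf{Case 3:} $y\le u^{1/3}$. Each of the three terms in \eqref{eq:A5} is at most $u^{1.1}y^{-0.8}$. So \eqref{eq:A3} holds again.

\textbf{Case 4:} $y>u^{1/3}$. Below, $o(1)$ tends to $0$ as $u\to0$, uniformly in the other variables. By \eqref{eq:A2}, $z$ ranges over an interval $(-Y,y)$ and has density $h_0(1-\theta z/y)^{-2}$ there, where
\[
Y=(1+o(1))\Big(y+\frac2y\Big),\qquad h_0=\frac{(1-\theta)\tilde m}{2y}=(1+o(1))\frac{y}{2(1+y^2)},\qquad \frac{\theta|z|}y=o(1).
\]
Now $\Phi$ is the average over $a\in(0,2u)$ of
\[
\E\log|1-a\theta_2/m'|=\log(1-a)+\E\,k_a(z),\qquad k_a(z):=\log\Big|1-\frac{\hat a}{z^2+\theta}\Big|,\quad \hat a:=\frac{a(1-\theta)}{1-a}.
\]
The average of $|k_a(z)|$ over $a$ is at most $Cv(u/z^2)$. So replacing the density by the constant $h_0$ changes $\Phi$ by at most
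\[
C\,\frac{h_0\theta}y\int_0^{Y}z\,v(u/z^2)\,dz\le C\theta u\log(1/u)=o(u).
\]
Furthermore,
\[
\int_{\mathbb R}k_a=2\pi\big(\sqrt{(\theta-\hat a)_+}-\sqrt\theta\big),\qquad \int_t^\infty k_a=-(1+o(1))\frac at\quad(t\ge u^{1/3}),
\]
and $h_0(1/y+1/Y)=(1+o(1))/(y^2+2)$. Since $\theta<u/2$, the average of $-\int_{\mathbb R}k_a$ is comparable to $\sqrt\theta$. Therefore
\[
-\Phi=u\Big(1-\frac1{y^2+2}+o(1)\Big)+\zeta h_0\sqrt\theta,\qquad\text{with }\zeta\asymp1 .
\]
The same density gives $d=\theta\,\E[(1+z^2)/(\theta+z^2)]\asymp\theta+h_0\sqrt\theta$. For $B$ large, we conclude that $-\Phi\asymp u+d$. Since $\la/2\le u\le C\la X$, the claims follow. \qed

\subsection*{Proof of Lemma~\ref{l:two}}

Let $0<T<1$ and $y:=\sqrt{T/(1-T)}$. Then $m'=z^2/(1+z^2)$, where $z$ is uniform on $(-Y,y)$, with $Y:=y+2/y\ge2\sqrt2$. Its density is $h:=y/(2(1+y^2))\le1/4$.

As $T\to0$ or $T\to1$, we have $|z|\to\infty$ in probability, and $\Phi(\la)\to\psi(\la)$. Thus $\Phi$ extends continuously to $(\la,T)\in(0,1]\times[0,1]$, and it is negative for $T\in\{0,1\}$. By compactness, and since $\rho$ is close to $1/2$, it suffices to show that $\Phi(\la)<0$ for $0<\la\le1/2$ and $0<T<1$.

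We have $2\la\Phi(\la)=\int_0^{2\la}G(a)\,da$, where $G(a):=\E\log|1-a-az^{-2}|$. With $b:=\sqrt{a/(1-a)}$,
\[
G(a)=\log(1-a)+hb\,f(y/b)+hb\,f(Y/b),\qquad f(t):=\int_0^t\log|1-s^{-2}|\,ds .
\]
The maximum of $f$ is $f(1/\sqrt2)=2\log(1+\sqrt2)<1.77$. For $t\ge1$,
\[
tf(t)=\sum_{j\ge1}\frac{t^{2-2j}}{j(2j-1)} .
\]
This is less than $1.39$, and less than $1.03$ when $t\ge2\sqrt2$. Also, $h/Y\le1/(6+4\sqrt2)<0.086$.

\textbf{Case 1:} $0<a\le1/2$, so $b\le1$. If $y\le b$, then $h\le b/(2(1+b^2))$ and $hbf(y/b)\le0.89a$. If $y\ge b$, then $hbf(y/b)\le1.39b^2/(2(1+y^2))\le0.89a$. Moreover, $hbf(Y/b)\le0.09b^2\le0.09(a+2a^2)$. Hence
\[
G(a)\le-0.02a-0.32a^2,\qquad\int_0^{1/2}G<-0.015 .
\]

\textbf{Case 2:} $1/2\le a\le6/7$, so $1\le b^2\le6$. Then
\[
G(a)\le0.45b+0.12b^2-\log(1+b^2),
\]
and the right-hand side is convex for $b\ge1$. It is less than $-0.12$ at $b^2=1$ and $b^2=6$, and less than $-0.22$ at $b^2=2$ and $b^2=4$. So $G<0$ on this range, and
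\[
\int_{1/2}^{6/7}G\le-0.12\cdot\tfrac5{14}-0.1\cdot\tfrac2{15}<-0.056 .
\]

\textbf{Case 3:} $6/7\le a<1$. Then $|1-a-az^{-2}|\le\max\{z^{-2},1/7\}$. The integral of $\log\max\{z^{-2},1/7\}$ over $(0,t)$ is at most $2$ for every $t$, and at most $-0.2$ for $t\ge2\sqrt2$. Hence $G(a)\le1.8h\le0.45$, and this range contributes at most $0.45/7<0.065$.

Thus $G<0$ on $(0,6/7]$, and its integral there is less than $-0.071$. It follows that $\int_0^{2\la}G<0$ for every $\la\in(0,1/2]$. \qed

\end{document}
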